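\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\let\hat\widehat

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{A short consistency proof for bias-adjusted spectral clustering\\ in multi-layer stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovery of a community structure shared by many sparse network layers. The main theorem of Lei and Lin bounds the error of spectral clustering applied to the sum of squared adjacency matrices with its diagonal removed. We give a short proof of this theorem with the same hypotheses, error rate and probability guarantee. The proof treats each layer as a single uncentered summand and bounds all of its matrix moments by one elementary recursion on walks. The standard matrix Laplace transform method then controls the whole random error at once, with no decoupling, truncation or degree estimates. A coupling argument extends the result to all network densities.
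\end{abstract}

\section{Introduction}\label{sec:intro}

A multi-layer network is a collection of graphs on one set of nodes, such as the co-expression patterns of a set of genes at several stages of development. When the nodes fall into communities that persist across layers, it is natural to model each layer by a stochastic block model (SBM; \citealp{Holland83}) with common memberships and its own connectivity. A single layer may be too sparse to reveal the communities, and the statistical question is how much can be gained by pooling the layers.

Suppose there are $n$ nodes and $L$ layers, with edge probabilities of order $\rho$. Spectral and matrix factorization methods were analyzed by \citet{PaulC20}, and a least-squares method by \citet{LeiCL20}. Adding the adjacency matrices can fail because assortative and disassortative layers may cancel. \citet{LeiL23} proposed adding their squares instead and deleting the diagonal. Their main theorem gives consistency of the resulting spectral method when $L^{1/2}n\rho/\log^{1/2}(L+n)\to\infty$. Under the low-degree conjecture, this density requirement is optimal among polynomial-time methods up to logarithmic factors \citep{LeiZZ23}.

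The proof of \citet{LeiL23} centers the adjacency matrices and separates the noise into linear and quadratic parts. The linear part is handled by a Bernstein inequality with matrix coefficients, which they develop. The quadratic part is a matrix-valued $U$-statistic and is decoupled using \citet{PenaM95}. Conditioning on the independent copy then calls for three degree estimates and a norm bound for the unadjusted sum of squares, whose proof uses decoupling again. The same decomposition is used by \citet{Su25}. \citet{Qing24} instead expands the matrix into products of two edge variables and invokes the matrix Bernstein inequality for that sum. Products that share an edge are dependent, so this step needs a further argument.

The main contribution of this paper is a proof of the theorem that avoids the decomposition. We use the layers themselves as the independent summands, and we do not center the edge variables. The adjusted square of a layer counts paths of length two, so its powers have non-negative entries that count walks. An upper bound on their row sums is enough, and it follows by extending a walk two steps at a time (Lemma~\ref{lem:moments}). Apart from textbook facts such as Weyl's inequalities, the only result we quote is the subadditivity of matrix cumulant generating functions \citep{Tropp12}. This general fact about independent matrices also underlies the matrix Bernstein inequality used in the original proof.

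The closest earlier argument is that of \citet[Theorem~4]{NdaoudST22} for the bipartite SBM, where diagonal deletion had been studied by \citet{FlorescuP16}. They write a diagonal-deleted Gram matrix as a sum over independent centered columns, bound the matrix moments of each summand combinatorially, and apply the matrix Bernstein inequality. We follow the same plan of moment bounds followed by a Laplace transform. Their result does not apply directly here, since the columns of a symmetric adjacency matrix are dependent, and centering leaves cross terms to be treated separately. What is new is the choice of a whole uncentered layer as the summand and the recursion for its moments. Sorting the steps of a walk into old and new edges is familiar from the moment method \citep{FurediK81}.

\section{Community estimation in the multi-layer SBM}\label{sec:sbm}

Let $\theta\in\{1,\ldots,K\}^n$ be the membership vector, with $K$ known, and let $\Theta\in\{0,1\}^{n\times K}$ be the membership matrix, so that $\Theta_{ia}=1$ exactly when $\theta_i=a$. We observe symmetric matrices $A_1,\ldots,A_L$ with zero diagonal and independent entries
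\begin{equation}\label{eq:model}
A_{\ell,ij}\sim\mathrm{Bernoulli}(\rho B_{\ell,\theta_i\theta_j}),\qquad 1\le i<j\le n,\quad 1\le\ell\le L,
\end{equation}
where $\rho\in(0,1]$ and each $B_\ell\in[0,1]^{K\times K}$ is symmetric. An estimate $\hat\theta$ is judged by its proportion of mis-clustered nodes,
\[
\err(\hat\theta,\theta)=\frac1n\min_\pi\big|\{i:\theta_i\ne\pi(\hat\theta_i)\}\big|,
\]
where $\pi$ ranges over the permutations of $\{1,\ldots,K\}$.

Let $D_\ell$ be the diagonal matrix of degrees in layer $\ell$, which is also the diagonal part of $A_\ell^2$. The estimator of \citet{LeiL23} is based on
\begin{equation}\label{eq:S0}
S_0=\sum_{\ell=1}^L Y_\ell,\qquad Y_\ell=A_\ell^2-D_\ell .
\end{equation}
Let $\hat U\in\mathbb R^{n\times K}$ consist of $K$ leading orthonormal eigenvectors of $S_0$. Our results hold whether eigenvalues are ranked by value or by absolute value. Fix $\kappa\ge1$, and let $(\hat\Theta,\hat X)$ be any $\kappa$-approximate K-means solution, meaning that
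\begin{equation}\label{eq:kmeans}
\|\hat U-\hat\Theta\hat X\|_F^2\le\kappa\min_{\Psi,X}\|\hat U-\Psi X\|_F^2,
\end{equation}
where $\hat\Theta,\Psi$ are $n\times K$ membership matrices and $\hat X,X\in\mathbb R^{K\times K}$. The estimate $\hat\theta$ is the membership vector of $\hat\Theta$.

Throughout, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|$ is the operator norm or the Euclidean norm, and $\preceq$ is the positive semidefinite order.

\section{Consistency of the bias-adjusted spectral method}\label{sec:consistency}

We work under the following conditions on the community sizes and the aggregated signal.

\begin{assumption}\label{ass:signal}
There are constants $\alpha,c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] $K$ is fixed, and every community has at least $\alpha n$ nodes.
\item[(b)] $\sum_{\ell=1}^L B_\ell^2\succeq cL\,I_K$.
\end{enumerate}
\end{assumption}

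Both parts follow from Assumption~1 of \citet{LeiL23}, where our $B_\ell$ is written $B_{\ell,0}$. The next result is their Theorem~1, with explicit constants.

\begin{theorem}\label{thm:consistency}
Let $C_2>0$ and $C_1\ge\sqrt8\,(2+C_2)$. Suppose that Assumption~\ref{ass:signal} holds, $L^{1/2}n\rho\ge C_1\log^{1/2}(L+n)$ and $n\rho\le C_2$. Then, with probability at least $1-2/(L+n)$,
\[
\err(\hat\theta,\theta)\le C\left(\frac1{n^2}+\frac{\log(L+n)}{Ln^2\rho^2}\right),
\qquad C=\frac{512\,\kappa K(2+C_2)^2}{c^2\alpha^5}.
\]
\end{theorem}

The complete proof occupies Appendices~\ref{app:concentration} and~\ref{app:consistency}. Its only probabilistic step is a bound on $\|S_0-\E S_0\|$, described in the next section. The remaining steps are deterministic and follow the usual analysis of spectral clustering \citep{LeiR15}. We have not optimized the constants.

\begin{remark}[The range of densities covered]
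In the arXiv version of \citet{LeiL23}, the proof of Theorem~5 absorbs a term $\log^{3/2}(L+n)$ into $L^{1/2}n\rho\log^{1/2}(L+n)$. That step requires $L^{1/2}n\rho$ to be at least of order $\log(L+n)$, which is more than the theorem assumes. The proof given here covers the whole stated range.
\end{remark}

\citet[Remark~2]{LeiL23} also state an error rate for denser layers. One further argument, given in Appendix~\ref{app:dense} and not needed for Theorem~\ref{thm:consistency}, yields both regimes together.

\begin{corollary}[Consistency at all densities]\label{cor:all}
Under Assumption~\ref{ass:signal}, for every $\rho\in(0,1]$, with probability at least $1-2/(L+n)$,
\[
\err(\hat\theta,\theta)\le C'\left(\frac1{n^2}+\frac{\log(L+n)}{Ln^2\rho^2}+\frac{\log(L+n)}{Ln\rho}\right),
\]
where $C'$ depends only on $(K,\kappa,\alpha,c)$.
\end{corollary}

\section{Matrix concentration for sums over layers}\label{sec:concentration}

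The results of this section use no block structure. Let $A_1,\ldots,A_L$ be the adjacency matrices of independent simple random graphs on $\{1,\ldots,n\}$, each with independent edges. Let $d>0$ bound all expected degrees, and put
\[
R=(2+d)^2 .
\]
Under \eqref{eq:model} we may take $d=n\rho$. Define $Y_\ell$ and $S_0$ by \eqref{eq:S0}.

\subsection{Moments of a single layer}

\begin{lemma}\label{lem:moments}
For every layer $\ell$ and every integer $k\ge1$,
\[
\big\|\E (Y_\ell^k)\big\|\le (k-1)!\,R^{k-1}d^2 .
\]
\end{lemma}

Two features of this bound matter. The first is the factor $d^2$. Once the diagonal is removed, every walk counted by $Y_\ell^k$ begins with two different edges. Without the adjustment a walk could go back and forth along one edge, and the factor would be of order $d$ for small $d$.

The second is the growth rate $k!$, which makes the exponential series converge near zero. After $2k$ steps, a walk may have order $k$ ways to take its next step along an edge it has already used. Bounding each step separately would therefore cost order $k^2$ for each factor of $Y_\ell$. However, the oriented edge used in the second of two steps determines both steps, so the cost is only of order $k$.

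\subsection{The sum over layers}

\begin{theorem}\label{thm:concentration}
For all $t>0$,
\begin{equation}\label{eq:tail}
\PP\big[\|S_0-\E S_0\|\ge t\big]\le 2n\exp\left(-\frac{t^2}{2R(Ld^2+t)}\right).
\end{equation}
\end{theorem}

The proof, given in Appendix~\ref{app:concentration}, inserts Lemma~\ref{lem:moments} into the matrix Laplace transform method of \citet{AhlswedeW02} and \citet{Tropp12}. Uncentered moments suffice because the mean is subtracted only after taking the logarithm of the moment generating function. Under the conditions of Theorem~\ref{thm:consistency}, the deviation is of order at most $L^{1/2}d\log^{1/2}(L+n)$, while the signal is of order $Ld^2$.

\subsection{Denser layers}

For large $d$, the factor $R$ in \eqref{eq:tail} can be reduced to order $d$ by comparing each layer with $\lceil d\rceil$ independent sparse layers.

\begin{corollary}\label{cor:dense}
For all $t>0$,
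\[
\PP\big[\|S_0-\E S_0\|\ge t\big]\le 2n\exp\left(-\frac{t^2}{18\lceil d\rceil(Ld^2+t)}\right).
\]
\end{corollary}

\section{Discussion}\label{sec:disc}

Squaring an adjacency matrix creates dependence among its entries, but only within a layer. When expected degrees are bounded, a row-sum bound on the moments accounts for this dependence, and independence across layers supplies all the cancellation that is needed. Since Section~\ref{sec:concentration} assumes only independent edges and a bound on expected degrees, its results apply unchanged to degree-corrected models and to memberships that vary across layers.

Our argument does not remove the logarithm from the density condition, which enters through the dimension factor in \eqref{eq:tail}. \citet{ValimaaL25} remove the corresponding logarithm in tensor block models with independent entries, using a modified estimator that trims the Gram matrix.

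\appendix

\section{Proofs for the concentration results}\label{app:concentration}

We use the fact that the operator norm of a symmetric matrix is at most its largest absolute row sum.

\subsection{Counting walks}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Drop the index $\ell$, and let $p_e$ be the probability that edge $e$ is present. The entry $Y_{ij}$ is the sum of $A_{ix}A_{xj}$ over those $x$ for which $i,x,j$ are distinct. Fix a node $i$. Let $\mathcal W_k$ be the set of sequences $w=(v_0,\ldots,v_{2k})$ such that $v_0=i$ and the nodes $v_{2s-2},v_{2s-1},v_{2s}$ are distinct for each $s=1,\ldots,k$. Let $H(w)$ be the set of edges $\{v_{r-1},v_r\}$ of $w$, without multiplicity. The $i$th row sum of $\E(Y^k)$ is then
\[
m_k=\sum_{w\in\mathcal W_k}p(w),\qquad p(w)=\prod_{e\in H(w)}p_e .
\]
In particular, $m_1\le\sum_x p_{ix}\sum_y p_{xy}\le d^2$.

Now fix $w\in\mathcal W_k$ with last node $v$ and edge set $H$, so that $|H|\le2k$. Put $q_e=1$ for $e\in H$ and $q_e=p_e$ otherwise. The extensions of $w$ in $\mathcal W_{k+1}$ are obtained by appending a pair $(x,y)$ with $v,x,y$ distinct. Since $\{v,x\}\ne\{x,y\}$, this multiplies $p(w)$ by $q_{vx}q_{xy}$. We sum this factor in two cases.
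\begin{itemize}
\item There are at most $2|H|\le4k$ ordered pairs with $\{x,y\}\in H$, and each contributes at most $1$.
\item The other pairs contribute at most $\sum_x q_{vx}\sum_y p_{xy}\le(|H|+d)\,d\le(2k+d)\,d$.
\end{itemize}
Hence
\[
m_{k+1}\le(4k+2kd+d^2)\,m_k\le kR\,m_k ,
\]
and $m_k\le(k-1)!\,R^{k-1}d^2$ by induction. The lemma follows because $\E(Y^k)$ is symmetric with non-negative entries.
\end{proof}

\subsection{Summing over layers}

The following standard inequality is a consequence of the concavity theorem of \citet{Lieb73}.

\begin{lemma}[Lemma 3.4 of \citealp{Tropp12}]\label{lem:tropp}
If $X_0,\ldots,X_L$ are independent bounded random symmetric matrices of the same size, then
\[
\E\tr\exp\Big(\sum_{\ell=0}^L X_\ell\Big)\le\tr\exp\Big(\sum_{\ell=0}^L\log\E e^{X_\ell}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:concentration}]
Let $|\lambda|<1/R$. Applying $\log x\le x-1$ to the eigenvalues of $\E e^{\lambda Y_\ell}$, and then using Lemma~\ref{lem:moments}, we obtain
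\[
\log\E e^{\lambda Y_\ell}-\lambda\E Y_\ell
\preceq\sum_{k\ge2}\frac{\lambda^k}{k!}\,\E(Y_\ell^k)
\preceq d^2\sum_{k\ge2}\frac{|\lambda|^kR^{k-1}}{k}\,I_n
\preceq\frac{Rd^2\lambda^2}{2(1-R|\lambda|)}\,I_n .
\]
Lemma~\ref{lem:tropp}, with the constant matrix $X_0=-\lambda\E S_0$ and with $X_\ell=\lambda Y_\ell$ for $\ell\ge1$, therefore gives
\[
\E\tr e^{\lambda(S_0-\E S_0)}\le n\exp\left(\frac{RLd^2\lambda^2}{2(1-R|\lambda|)}\right).
\]
Every symmetric matrix $X$ satisfies $e^{\|X\|}\le\tr e^{X}+\tr e^{-X}$, so
\begin{equation}\label{eq:mgf}
\E e^{\lambda\|S_0-\E S_0\|}\le2n\exp\left(\frac{RLd^2\lambda^2}{2(1-R\lambda)}\right),\qquad 0<\lambda<1/R .
\end{equation}
For $\lambda=t/\{R(Ld^2+t)\}$, the exponent on the right equals $\lambda t/2$. Markov's inequality then bounds the probability in \eqref{eq:tail} by $2ne^{-\lambda t/2}$, as claimed.
\end{proof}

\section{Proof of consistency}\label{app:consistency}

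Let $n_a\ge\alpha n$ be the size of community $a$, and let $\Pi$ be the orthogonal projection onto the column space of $\Theta$. Thus $\Pi_{ij}=1/n_a$ if $\theta_i=\theta_j=a$, and $\Pi_{ij}=0$ if $\theta_i\ne\theta_j$. The next lemma combines a form of the perturbation bound of \citet{DavisK70} with the K-means argument of \citet[Lemma~5.3]{LeiR15}. We include a proof for completeness.

\begin{lemma}\label{lem:cluster}
Let $T$ be a symmetric matrix with the same column space as $\Theta$, and suppose that $T\succeq\gamma\Pi$ for some $\gamma>0$. Then
\[
\err(\hat\theta,\theta)\le\frac{32\kappa K}{\alpha}\cdot\frac{\|S_0-T\|^2}{\gamma^2}.
\]
\end{lemma}

\begin{proof}
Put $\Delta=\|S_0-T\|$ and $\hat\Pi=\hat U\hat U^\top$. The matrix $T$ is positive semidefinite of rank $K$. By Weyl's inequality, for eigenvalues or singular values according to the ranking used, the $n-K$ discarded eigenvalues of $S_0$ lie in $[-\Delta,\Delta]$. Hence $\|(I-\hat\Pi)T\|\le\|(I-\hat\Pi)S_0\|+\Delta\le2\Delta$. Multiplying on the right by the pseudoinverse of $T$ gives $\|(I-\hat\Pi)\Pi\|\le2\Delta/\gamma$, and so
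\[
\|\hat\Pi-\Pi\|_F^2=2K-2\tr(\hat\Pi\Pi)=2\|(I-\hat\Pi)\Pi\|_F^2\le8K\Delta^2/\gamma^2 .
\]
Let $Z=\hat\Theta\hat X\hat U^\top$. Since $\Pi\hat U$ has the form $\Theta X$, it is a competitor in \eqref{eq:kmeans}, and
\[
\|Z-\hat\Pi\|_F=\|\hat\Theta\hat X-\hat U\|_F\le\sqrt\kappa\,\|(\hat\Pi-\Pi)\hat U\|_F\le\sqrt\kappa\,\|\hat\Pi-\Pi\|_F .
\]
The triangle inequality now gives $\|Z-\Pi\|_F^2\le32\kappa K\Delta^2/\gamma^2$.

Call node $i$ good if the $i$th rows of $Z$ and $\Pi$ are at distance less than $n^{-1/2}$. The number $b$ of other nodes is at most $n\|Z-\Pi\|_F^2$. Rows of $\Pi$ from different communities $a,a'$ are at distance $(1/n_a+1/n_{a'})^{1/2}\ge2n^{-1/2}$, whereas nodes with the same estimated label have the same row of $Z$. Thus good nodes from different communities receive different labels.

If $b<\alpha n$, every community contains a good node. As there are only $K$ labels, the good nodes of each community share one label, and $\err(\hat\theta,\theta)\le b/n$. If $b\ge\alpha n$, then $\err(\hat\theta,\theta)\le1\le b/(\alpha n)$. In both cases $\err(\hat\theta,\theta)\le\|Z-\Pi\|_F^2/\alpha$.
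\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Let $d=n\rho$, $u=\log(L+n)$, $Q_\ell=\rho\Theta B_\ell\Theta^\top$ and $T=\sum_\ell Q_\ell^2$. We have $\Theta^\top\Theta\succeq\alpha nI_K$ and $\Theta\Theta^\top\succeq\alpha n\Pi$, so Assumption~\ref{ass:signal}(b) gives
\[
T=\rho^2\,\Theta\Big(\sum_{\ell=1}^L B_\ell\Theta^\top\Theta B_\ell\Big)\Theta^\top
\succeq c\alpha Ln\rho^2\,\Theta\Theta^\top\succeq c\alpha^2Ld^2\,\Pi .
\]
Thus Lemma~\ref{lem:cluster} applies with $\gamma=c\alpha^2Ld^2$.

For $i\ne j$, the entry $(\E S_0)_{ij}=\sum_\ell\sum_{x\ne i,j}Q_{\ell,ix}Q_{\ell,xj}$ differs from $T_{ij}$ only by the terms $x=i$ and $x=j$, whose total is at most $2L\rho^2$. On the diagonal, $(\E S_0)_{ii}=0$ and $0\le T_{ii}\le Ln\rho^2$. Taking row sums gives $\|\E S_0-T\|\le3Ln\rho^2=3Ld^2/n$. By Lemma~\ref{lem:cluster}, on the event $\|S_0-\E S_0\|\le t$,
\begin{equation}\label{eq:reduction}
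\err(\hat\theta,\theta)\le\frac{32\kappa K}{c^2\alpha^5}\left(\frac3n+\frac{t}{Ld^2}\right)^2 .
\end{equation}

Take $t=(8RLd^2u)^{1/2}$, where $R=(2+d)^2\le(2+C_2)^2$. The hypotheses give $Ld^2\ge8Ru$, that is, $t\le Ld^2$. By Theorem~\ref{thm:concentration}, the event fails with probability at most $2ne^{-2u}\le2/(L+n)$. Finally, since $R\ge4$,
\[
\left(\frac3n+\frac{t}{Ld^2}\right)^2\le\frac{18}{n^2}+\frac{16Ru}{Ld^2}\le16(2+C_2)^2\left(\frac1{n^2}+\frac{u}{Ld^2}\right). \qedhere
\]
\end{proof}

\section{Proofs for denser layers}\label{app:dense}

We transfer \eqref{eq:mgf} from sparse to dense layers by conditioning and Jensen's inequality, a type of comparison that goes back to \citet{Hoeffding63}.

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
Let $M=\lceil d\rceil$. Carry out the following construction independently for every layer $\ell$ and every pair $e$ of nodes. With $p=\E A_{\ell,e}$, draw independent $\mathrm{Bernoulli}(p/M)$ variables $A^{(1)}_{\ell,e},\ldots,A^{(M)}_{\ell,e}$. Their maximum is Bernoulli with mean at most $p$, so we can couple them with $A_{\ell,e}$ in such a way that $A^{(s)}_{\ell,e}\le A_{\ell,e}$ for all $s$. Given $\mathbf A=(A_1,\ldots,A_L)$, variables belonging to different $(\ell,e)$ remain independent, and $\E[A^{(s)}_{\ell,e}\mid\mathbf A]=A_{\ell,e}/M$.

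Unconditionally, the $LM$ graphs $A^{(s)}_\ell$ are independent, with independent edges and expected degrees at most $d/M\le1$. Let $S_0'$ be the matrix \eqref{eq:S0} formed from them. Its entries are sums of products of variables on two different edges, so $\E[S_0'\mid\mathbf A]=M\cdot M^{-2}S_0=S_0/M$. For $\lambda>0$, Jensen's inequality gives
\[
\E e^{\lambda\|S_0-\E S_0\|/M}\le\E e^{\lambda\|S_0'-\E S_0'\|}.
\]
Therefore \eqref{eq:mgf}, and with it \eqref{eq:tail}, holds for $S_0/M$ with $L$, $d$ and $R$ replaced by $LM$, $d/M$ and $(2+d/M)^2\le9$. Evaluating that tail bound at $t/M$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The derivation of \eqref{eq:reduction} used no condition on $\rho$. Keep its notation and take $t=(72\lceil d\rceil Ld^2u)^{1/2}$, so that
\[
\left(\frac{t}{Ld^2}\right)^2\le72\left(\frac{u}{Ld^2}+\frac{u}{Ld}\right).
\]
If $t\le Ld^2$, Corollary~\ref{cor:dense} shows that $\|S_0-\E S_0\|\le t$ except with probability $2ne^{-2u}\le2/(L+n)$, and \eqref{eq:reduction} gives the result. If $t>Ld^2$, the claimed bound exceeds $1$ for any $C'\ge72$, and there is nothing to prove.
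\end{proof}

\end{document}
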